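\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Entropic Duality for the Forward-Reverse Brascamp-Lieb Inequality on Standard Borel Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Courtade, Cuff and Verd\'u showed that the forward-reverse Brascamp-Lieb inequality is equivalent to an entropy inequality for couplings. They assumed weakly continuous channels, finite reference measures, a feasibility condition, and an input alphabet that is compact or a locally compact product. We prove the equivalence for arbitrary Markov kernels from a standard Borel space to countably generated spaces, with any real measurable cost and no feasibility assumption. The reference measures may be $\sigma$-finite, under an integrability condition that is automatic for finite measures and for deterministic maps. The test functions are measurable, and may vanish on the reverse side and be infinite on the forward side. Examples show that this enlargement is needed and that neither hypothesis on the spaces can be omitted. For Polish outputs, finite measures and bounded cost, a closedness condition allows continuous test functions, which recovers the earlier theorem. For deterministic maps we also match the equality cases of the two formulations.
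\end{abstract}

\section{Introduction}
The forward-reverse Brascamp-Lieb inequality places the inequality of Brascamp and Lieb \cite{BL,Lieb} and Barthe's reverse inequality \cite{Barthe} in a single family. Its data are an input alphabet $\X$, \emph{reverse channels} $S_i$ from $\X$ to $\Z_i$ ($1\le i\le l$), \emph{forward channels} $T_j$ from $\X$ to $\Y_j$ ($1\le j\le m$), measures $\nu_i$ on $\Z_i$ and $\mu_j$ on $\Y_j$, weights $b_i,c_j>0$, and a cost $d$. A channel is a Markov kernel. We write $\mu(f)=\int f\,{\rm d}\mu$ and $Tf(x)=\int f(y)\,T(x,{\rm d}y)$, and $T^*P$ is the output law for the input law $P$. The set of \emph{couplings} of $(P_i)$ is
\[
\Pi(P_1,\dots,P_l):=\{P\in\PP(\X)\colon S_i^*P=P_i,\ i=1,\dots,l\},
\]
where $\PP$ denotes the probability measures. Our starting point is the duality theorem of Liu, Courtade, Cuff and Verd\'u.

\begin{thm}[{\cite[Section III]{LCCV}; see also \cite{LCCV18}}]\label{t_old}
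Let the alphabets be Polish, the channels weakly continuous, the measures finite and $d$ a constant. Suppose that $\X$ is compact, or that $\X=\prod_i\Z_i$ is locally compact and the $S_i$ are the coordinate projections. Suppose also that whenever all $D(P_i\|\nu_i)$ are finite, some coupling $P$ has all $D(T_j^*P\|\mu_j)$ finite. Then 1) and 2) below are equivalent.
\begin{enumerate}
\item For continuous $g_i,f_j$ bounded away from $0$ and $\infty$, the bound
\begin{equation}\label{e_con}
d+\sum_i b_iS_i\log g_i\le\sum_jc_jT_j\log f_j\quad\text{on }\X
\end{equation}
implies
\begin{equation}\label{e_fun}
\prod_i\nu_i(g_i)^{b_i}\le\prod_j\mu_j(f_j)^{c_j}.
\end{equation}
\item Whenever all $D(P_i\|\nu_i)$ are finite,
\[
\inf_{P\in\Pi(P_1,\dots,P_l)}\sum_jc_jD(T_j^*P\|\mu_j)\le d+\sum_ib_iD(P_i\|\nu_i).
\]
\end{enumerate}
\end{thm}

When $l=1$ and $S_1$ is the identity, there is no coupling to find and no topology is needed. That case is due to Carlen and Cordero-Erausquin \cite{CC} for deterministic maps, and to \cite{LCCV16,LCCV} for channels. For reverse inequalities, Lehec \cite{Lehec} obtained the direction 2)$\Rightarrow$1) in a Gaussian setting, and finite alphabets were treated in \cite{LCCV16,BN}. Much of the later work concerns linear maps of Euclidean spaces \cite{CL,AC,MNT,ANT}, where the entropic form is stated under finite second moments. Courtade and Wang \cite{CW} prove a related duality for quadratic costs. To our knowledge, Theorem~\ref{t_old} has remained the most general result for abstract channels, and its authors suggested that some regularity of the alphabets and measures is needed.

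We show that measurable regularity is enough. In Theorem~\ref{t_main}, $\X$ is standard Borel, the output spaces are countably generated, and the test functions are measurable, with $g_i=0$ and $f_j=\infty$ permitted. In that setting:
\begin{itemize}
\item compactness, product structure and continuity are all dropped;
\item the existence of couplings becomes a conclusion;
\item $d$ is any real measurable function, possibly unbounded in both directions;
\item the measures may be $\sigma$-finite, provided that test functions $f_j$ exist at all (condition \eqref{e_k} below).
\end{itemize}

One cannot simply dualize the coupling problem for each fixed $(P_i)$, as is done in \cite{LCCV}. Already for two marginals on a Borel subset of $[0,1]^2$, that problem can have a duality gap \cite[Example 1.1]{BLS}. Our proof borrows three ideas. Kellerer \cite{Kel} reduced marginal problems to compact sets by Choquet's capacitability argument \cite{Cho}. Beiglb\"ock, L\'eonard and Schachermayer \cite{BLS} removed the gap by allowing couplings that miss a small mass. Ambrosio, Di~Marino and Savar\'e \cite{ADS} applied capacitability to the $L^p$ modulus of a family of measures, $p>1$.

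Two obstacles remain. First, a constraint $S_i^*P\le P_i$ corresponds to $p=1$, where the modulus is not continuous along increasing unions \cite{HKMM}. We restore this continuity by discarding sets of inputs that can be neutralized by making the $g_i$ vanish on arbitrarily small sets. Second, we need exact couplings. Since \eqref{e_fun} concerns all marginals at once, it can be applied again to the unmatched remainder, and a remainder of mass $s$ turns out to cost only $O(s\log(e/s))$.

Section~\ref{s_main} states and proves the duality. Section~\ref{s_ref} treats continuous test functions, recovering Theorem~\ref{t_old}, and equality for deterministic channels. Special cases are in Section~\ref{s_sp} and counterexamples in Section~\ref{s_ex}. A min-max lemma is deferred to the Appendix.

\section{Dual Formulation on Standard Borel Spaces}\label{s_main}
The standing assumptions are as follows. Logarithms are natural, and $\inf\emptyset=+\infty$.
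\begin{itemize}
\item $\X$ is a nonempty standard Borel space and $d\colon\X\to\RR$ is measurable.
\item $l,m\ge1$, the $\sigma$-algebras of $\Z_i,\Y_j$ are countably generated, and $S_i,T_j$ are Markov kernels.
\item $\nu_i,\mu_j$ are nonzero and $\sigma$-finite, and for each $j$ there is a measurable $k_j\colon\Y_j\to(0,1]$ with
\begin{equation}\label{e_k}
\mu_j(k_j)<\infty,\qquad T_j\log k_j(x)>-\infty\quad\text{for all }x\in\X.
\end{equation}
\end{itemize}
Condition \eqref{e_k} holds if $\mu_j$ is finite, if $T_j$ is deterministic, or if $\mu_j$ is Lebesgue measure and each $T_j(x,\cdot)$ has a finite second moment.

\begin{defn}
A tuple $(g,f)$ is \emph{admissible} if each $g_i\colon\Z_i\to[0,\infty)$ is bounded and $\nu_i$-integrable, each $f_j\colon\Y_j\to(0,\infty]$ is $\mu_j$-integrable with $T_j\log^-f_j<\infty$ everywhere, and \eqref{e_con} holds at every point.
\end{defn}
The left side of \eqref{e_con} then lies in $[-\infty,\infty)$ and the right side in $(-\infty,\infty]$. Note that \eqref{e_k} says exactly that at least one such $f_j$ exists.

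\begin{defn}
If $P\in\PP(\X)$ has outputs $T_j^*P=q_j\mu_j$ for all $j$, put
\[
\varphi_P:=\sum_jc_jT_j\log q_j-d.
\]
Set $J(P):=P(\varphi_P)\in[-\infty,\infty)$ if the densities $q_j$ exist and $P(\varphi_P^+)<\infty$, and $J(P):=+\infty$ otherwise.
\end{defn}
Since $\mu_j(q_j\log^-(q_j/k_j))\le\mu_j(k_j)$, the function $\varphi_P$ is defined $P$-a.e.\ with values in $(-\infty,\infty]$. We have
\begin{equation}\label{e_J}
J(P)=\sum_jc_jD(T_j^*P\|\mu_j)-P(d)
\end{equation}
whenever the right side is defined. In particular \eqref{e_J} holds for all $P$ if the $\mu_j$ are finite and $d$ is bounded above. We call $D(P_i\|\nu_i)$ \emph{finite} if $P_i\ll\nu_i$ and $\log({\rm d}P_i/{\rm d}\nu_i)\in L^1(P_i)$.

\begin{thm}\label{t_main}
Under the standing assumptions, 1) and 2) below are equivalent.
\begin{enumerate}
\item Every admissible tuple satisfies \eqref{e_fun}.
\item Whenever all $D(P_i\|\nu_i)$ are finite,
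\begin{equation}\label{e_ent}
\inf_{P\in\Pi(P_1,\dots,P_l)}J(P)\le\sum_ib_iD(P_i\|\nu_i).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}[Proof of 2)$\Rightarrow$1)]
This direction follows \cite{LCCV}. Let $(g,f)$ be admissible. By monotone convergence we may replace $g_i$ by $g_i1\{g_i\ge1/n\}$, and we may assume $\nu_i(g_i)>0$. Then $P_i:=g_i\nu_i/\nu_i(g_i)$ has finite relative entropy $P_i(\log g_i)-\log\nu_i(g_i)$. Let $P$ be a coupling with $J(P)<\infty$. From \eqref{e_con} and $\log t\le t-1$ we get, $P$-a.e.,
\[
\sum_ib_iS_i\log g_i\le\varphi_P+\sum_jc_j\log\mu_j(f_j)+\sum_jc_j\Big(T_j\frac{f_j}{\mu_j(f_j)q_j}-1\Big).
\]
The last sum has nonpositive $P$-integral. Hence
\[
\sum_ib_i\log\nu_i(g_i)-\sum_jc_j\log\mu_j(f_j)\le J(P)-\sum_ib_iD(P_i\|\nu_i),
\]
and the infimum over $P$ gives \eqref{e_fun}.
\end{proof}

The rest of this section proves 1)$\Rightarrow$2).

\subsection{Normalization}\label{s_norm}
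Assume 1), and fix $P_i=p_i\nu_i$ of finite relative entropy, with $p_i<\infty$ everywhere. Put
\begin{gather*}
\bar\X:=\{x\colon S_i|\log p_i|(x)<\infty\text{ for all }i\},\qquad
\bar k_j:=k_j/\mu_j(k_j),\qquad\bar\mu_j:=\bar k_j\mu_j,\\
\bar d:=d+\sum_ib_iS_i\log p_i-\sum_jc_jT_j\log\bar k_j\quad\text{on }\bar\X.
\end{gather*}
The data $(\bar\X,\bar d,P_i,\bar\mu_j)$ again satisfy 1). Indeed, if $(g,f)$ is admissible for them, then the functions
\[
g_ip_i1\{|\log p_i|\le n\},\qquad f_j\bar k_j
\]
are admissible for the original data. On $\bar\X$ the constraint follows from the definition of $\bar d$. Off $\bar\X$, some $S_i(x,\cdot)$ charges $\{|\log p_i|>n\}$, so the left side of \eqref{e_con} is $-\infty$. Now apply \eqref{e_fun} and let $n\to\infty$. This also shows $\bar\X\ne\emptyset$, since $g_i\equiv2$, $f_j\equiv1$ violate the resulting inequality.

Every coupling $P$ of $(P_i)$ is carried by $\bar\X$. Passing to the new data subtracts the $P$-integrable function $\sum_ib_iS_i\log p_i$ from $\varphi_P$, and so subtracts $\sum_ib_iD(P_i\|\nu_i)$ from $J(P)$.

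Next, the indicators of a countable generating family map each output space into $\{0,1\}^{\mathbb N}$, and every measurable set is the preimage of a Borel set. Push the channels and measures forward by these maps. Statement 1) is inherited, because test functions pull back. The set of couplings and the function $J$ are unchanged, because a measure is determined by its image and densities pull back.

Finally, a Borel map from a standard Borel space to a second countable space is continuous for some Polish topology with the same Borel sets \cite[Theorem 13.11]{Kec}. Dropping the bars, we arrive at the \emph{normalized setting}:
\begin{itemize}
\item $\Z_i,\Y_j$ are compact metric spaces and $\nu_i,\mu_j$ are probability measures;
\item $\X$ is Polish, $d$ is continuous, and the channels are weakly continuous;
\item statement 1) holds, and we must show that $\inf_{\Pi(\nu_1,\dots,\nu_l)}J\le0$.
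\end{itemize}
We stay in this setting until the end of the section, and write $\beta:=\sum_ib_i$ and $C:=\sum_jc_j$.

\subsection{A Covering Problem}
Fix $\rho_i\in\PP(\Z_i)$, $i=1,\dots,l$, and $R\ge0$.

\begin{defn}
A set $N\subseteq\X$ is \emph{negligible} if for every $\delta>0$ there are Borel sets $A_i\subseteq\Z_i$ with $\rho_i(A_i)<\delta$ such that each $x\in N$ has $S_i(x,A_i)>0$ for at least one $i$.

A \emph{cover} of $E\subseteq\X$ is a tuple $(u,f)$ of Borel functions $u_i\colon\Z_i\to[0,\infty]$ and $f_j\colon\Y_j\to(0,\infty]$, with $\inf f_j>0$, such that
\begin{equation}\label{e_cov}
\sum_iS_iu_i+\sum_jc_jT_j\log f_j\ge d+R
\end{equation}
on $E$ outside a negligible set. Its \emph{price} is
\[
V(u,f):=\sum_i\rho_i(u_i)+\sum_jc_j\mu_j(f_j).
\]
The infimum of the prices of covers of $E$ is denoted by $\Gamma(E)=\Gamma_{\rho,R}(E)\in[0,\infty]$.
\end{defn}
Countable unions of negligible sets are negligible, $\Gamma$ is monotone, and $\Gamma(\emptyset)=0$.

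\begin{rem}
Dual constraints with exceptional sets occur in martingale transport \cite{BNT}, where those sets are null for every coupling. Ours need not be. If $l=1$ and $S_1(x,\cdot)=\rho_1$ is nonatomic, then $\{x\}$ is negligible and carries a coupling. So $\Gamma$ is not the dual value of a coupling problem, and we only compare the two in one direction.
\end{rem}

The first lemma shows that the functional inequality tolerates negligible sets.

\begin{lem}\label{l_low}
Let $0<s\le1$ and $s\rho_i\le\nu_i$ for all $i$. Every cover of $\X$ of finite price satisfies
\begin{equation}\label{e_low}
R+\beta\log s+\sum_ib_i\log\rho_i(e^{-u_i/b_i})\le\sum_jc_j\log\mu_j(f_j).
\end{equation}
Consequently $\Gamma(\X)\ge R+C+\beta\log s$.
\end{lem}
\begin{proof}
Given $\delta$, choose sets $A_i$ for the exceptional set of the cover, and put $g_i:=e^{-u_i/b_i}1_{\Z_i\setminus A_i}$. Then
\[
d+R+\sum_ib_iS_i\log g_i\le\sum_jc_jT_j\log f_j
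\]
everywhere. Off the exceptional set this follows from \eqref{e_cov}, and on it the left side is $-\infty$. Apply \eqref{e_fun} with $e^{R/b_1}g_1$ in place of $g_1$, use $\nu_i(g_i)\ge s(\rho_i(e^{-u_i/b_i})-\delta)$, and let $\delta\downarrow0$. This gives \eqref{e_low}. Jensen's inequality on its left side and $\log t\le t-1$ on its right side give the last claim.
\end{proof}

We shall use the following Koml\'os-type fact \cite[Lemma A1.1]{DS}. For any sequence $(u^n)$ of nonnegative, a.e.\ finite measurable functions on a finite measure space, there are $\tilde u^n\in\operatorname{conv}(u^n,u^{n+1},\dots)$ converging a.e.\ in $[0,\infty]$. By passing to a disjoint union, finitely many sequences can be treated with the same weights.

\begin{lem}\label{l_cont}
If $E_n\uparrow E$, then $\Gamma(E_n)\uparrow\Gamma(E)$.
\end{lem}
\begin{proof}
We may assume $\gamma:=\lim\Gamma(E_n)<\infty$. Choose covers $(u^n,f^n)$ of $E_n$ with price at most $\gamma+1/n$. In the variables $(u,\log f)$, the covers of a set form a convex set and $V$ is convex. After taking convex combinations of tails in these variables, we may therefore assume that $u_i^n\to u_i:=\liminf_nu_i^n$ holds $\rho_i$-a.e. By Fatou's lemma $u_i$ is integrable.

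We claim that
\begin{equation}\label{e_ego}
S_iu_i^n(x)\to S_iu_i(x)\quad\text{for all $i$, outside a negligible set.}
\end{equation}
By Egorov's theorem, for each $\delta$ there are sets $A_i$ with $\rho_i(A_i)<\delta$ off which $u_i^n,u_i$ are finite and $u_i^n\to u_i$ uniformly. If $S_i(x,A_i)=0$ for all $i$, the convergence in \eqref{e_ego} holds at $x$. This proves the claim.

For $r\ge n$, the tuple $(\frac12(u^n+u^r),\sqrt{f^nf^r})$ covers $E_n$. Computing its price gives
\[
\frac12\sum_jc_j\,\mu_j\Big(\big(\sqrt{f_j^n}-\sqrt{f_j^r}\big)^2\Big)\le\gamma+\frac1n-\Gamma(E_n)\to0.
\]
Thus $f_j^n$ converges in $L^1(\mu_j)$ to some $f_j^\infty$. Given $\epsilon>0$, take a subsequence with $\sum_k\|f_j^{n_k}-f_j^\infty\|_1<\epsilon$ for all $j$, and define $f_j:=\sup_kf_j^{n_k}$ at every point. Then $\mu_j(f_j)\le\mu_j(f_j^\infty)+\epsilon$, so $V(u,f)\le\gamma+C\epsilon$ by Fatou's lemma.

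Let $x\in E$ avoid the exceptional sets of all the covers and of \eqref{e_ego}. Then $(u^{n_k},f)$ satisfies \eqref{e_cov} at $x$ for large $k$, and hence so does $(u,f)$. Therefore $\Gamma(E)\le\gamma+C\epsilon$.
\end{proof}

Call $\pi\in\PP(\X)$ \emph{regular} if $d$ is $\pi$-essentially bounded and all $D(T_j^*\pi\|\mu_j)$ are finite. In that case $\varphi_\pi\in L^1(\pi)$.

\begin{prop}\label{p_part}
If $0\le\gamma<\Gamma(\X)$, there is a measure $\sigma$ on $\X$ of mass $\alpha\in[0,1]$ such that
\begin{equation}\label{e_part}
S_i^*\sigma\le\rho_i\ \text{ for all }i,\qquad\alpha J(\sigma/\alpha)+R(1-\alpha)\le R+C-\gamma.
\end{equation}
If $\alpha>0$ then $\sigma/\alpha$ is regular. If $\alpha=0$ the term $\alpha J(\sigma/\alpha)$ is read as $0$.
\end{prop}
\begin{proof}
We run Choquet's argument with a complete metric on $\X$. Let $E_0:=\X$. By separability and Lemma~\ref{l_cont}, we can intersect $E_{k-1}$ with a finite union of closed balls of radius $1/k$ to obtain a closed set $E_k$ with $\Gamma(E_k)>\gamma$. These sets are nonempty. Any sequence $x_k\in E_k$ is totally bounded, so it has a subsequence converging to a point of $K:=\bigcap_kE_k$. Hence $K$ is nonempty and compact, and every open set containing $K$ contains some $E_k$.

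Suppose that continuous real functions $u_i\ge0$, $f_j>0$ satisfy \eqref{e_cov} at every point of $K$. After adding $\epsilon>0$ to $u_1$ they satisfy it on a neighborhood of $K$, hence on some $E_k$. It follows that $V(u,f)\ge\gamma$. Lemma~\ref{l_mm} in the Appendix now provides a measure $\sigma$ on $K$ satisfying \eqref{e_part}. Regularity follows because $d$ is bounded on $K$.
\end{proof}

\subsection{Completing a Partial Coupling}
We shall add countably many pieces to $\sigma$, so we first record the convexity of $J$ in a suitable form.

\begin{lem}\label{l_mix}
Let $P=\sum_k\alpha_k\pi_k$ be a finite or countable mixture of regular laws, with $\alpha_k>0$ and $\sum_k\alpha_k\pi_k(\varphi_{\pi_k}^+)<\infty$. Then $J(P)\le\sum_k\alpha_kJ(\pi_k)$.
\end{lem}
\begin{proof}
Let $q_j^k$ and $q_j=\sum_k\alpha_kq_j^k$ be the output densities of $\pi_k$ and $P$. Then
\[
\varphi_P\le\varphi_{\pi_k}+\sum_jc_j\big(T_j(q_j/q_j^k)-1\big)\quad\pi_k\text{-a.e.},
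\]
and $\pi_k(T_j(q_j/q_j^k))\le1$. So $\pi_k(\varphi_P^+)\le\pi_k(\varphi_{\pi_k}^+)+C$ and $\pi_k(\varphi_P)\le J(\pi_k)$. Multiply by $\alpha_k$ and sum.
\end{proof}

Define the positive, decreasing, integrable function
\[
w(t):=\beta\log(1/t)+C+2,\qquad0<t\le1.
\]

\begin{prop}\label{p_fill}
Let $\lambda_i\le\nu_i$ be measures with a common mass $s>0$. There are finitely or countably many regular laws $\pi_k$ and weights $\alpha_k>0$ with
\[
\sum_k\alpha_kS_i^*\pi_k=\lambda_i\ \text{ for all }i,\qquad\sum_k\alpha_k\pi_k(\varphi_{\pi_k}^+)\le\int_0^sw(t)\,{\rm d}t.
\]
\end{prop}
\begin{proof}
Say that $(\alpha,\pi)$ \emph{fits} $\lambda=(\lambda_i)$ if $\alpha>0$, $\pi$ is regular, $\alpha S_i^*\pi\le\lambda_i$ for all $i$, and $\varphi_\pi\le w(s)$ holds $\pi$-a.e.

\emph{Step 1: some pair fits $\lambda$, with the stronger bound $w(s)-1$.}
Take $\rho_i=\lambda_i/s$ and $R=\beta\log(1/s)+1$. By Lemma~\ref{l_low}, Proposition~\ref{p_part} applies with $\gamma=C+\frac12$, and gives $\alpha J(\sigma/\alpha)\le R\alpha-\frac12$. Hence $\alpha>0$, and the regular law $\pi:=\sigma/\alpha$ has $\pi(\varphi_\pi)\le R$.

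There is a $\tau\in\RR$ with
\[
\theta:=\pi(\varphi_\pi\le\tau)\ge e^{(\tau-R-C)/C},
\]
for otherwise
\[
C\le\pi\big((R+C-\varphi_\pi)^+\big)=\int_{-\infty}^{R+C}\pi(\varphi_\pi\le\tau)\,{\rm d}\tau<C.
\]
Let $\pi'$ be $\pi$ conditioned on $\{\varphi_\pi\le\tau\}$. Its output densities are at most $1/\theta$ times those of $\pi$. So $\pi'$ is regular and, $\pi'$-a.e.,
\[
\varphi_{\pi'}\le\tau+C\log(1/\theta)\le R+C=w(s)-1.
\]
The pair $(s\alpha\theta,\pi')$ is as required.

\emph{Step 2: exhaustion.}
Put $\lambda^0=\lambda$. As long as $\lambda^k$ has mass $s_k>0$, choose a pair $(\alpha_k,\pi_k)$ fitting $\lambda^k$ whose weight is at least half the supremum of the weights of all such pairs. Set $\lambda_i^{k+1}:=\lambda_i^k-\alpha_kS_i^*\pi_k$.

If the process does not stop, $\lambda^k$ decreases to a tuple $\lambda^\infty$ of mass $s_\infty$, and $\alpha_k=s_k-s_{k+1}\to0$. Suppose $s_\infty>0$. Since $w(s_k)\to w(s_\infty)$, the pair that Step 1 provides for $\lambda^\infty$ fits $\lambda^k$ for all large $k$. This bounds $\alpha_k$ away from zero, a contradiction.

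Thus all the mass is used. Since $w$ is positive and decreasing,
\[
\sum_k\alpha_k\pi_k(\varphi_{\pi_k}^+)\le\sum_k(s_k-s_{k+1})w(s_k)\le\int_0^sw(t)\,{\rm d}t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of 1)$\Rightarrow$2) in Theorem~\ref{t_main}]
Take $\rho_i=\nu_i$, $R\ge0$ and $0\le\gamma<\Gamma_{\nu,R}(\X)$, and let $\sigma$ be given by Proposition~\ref{p_part}. If its mass $\alpha$ is less than $1$, apply Proposition~\ref{p_fill} to $\lambda_i=\nu_i-S_i^*\sigma$. Then $P:=\sigma+\sum_k\alpha_k\pi_k$ belongs to $\Pi(\nu_1,\dots,\nu_l)$. By Lemma~\ref{l_mix} and \eqref{e_part},
\[
J(P)\le\alpha J(\sigma/\alpha)+\int_0^{1-\alpha}w(t)\,{\rm d}t\le R+C-\gamma+\epsilon_R,
\qquad\epsilon_R:=\int_0^1(w(t)-R)^+\,{\rm d}t.
\]
Letting $\gamma\uparrow\Gamma_{\nu,R}(\X)$ and using Lemma~\ref{l_low} with $s=1$, we obtain
\begin{equation}\label{e_key}
\inf_{\Pi(\nu_1,\dots,\nu_l)}J\le R+C-\Gamma_{\nu,R}(\X)+\epsilon_R\le\epsilon_R.
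\end{equation}
Since $w$ is integrable, $\epsilon_R\to0$ as $R\to\infty$.
\end{proof}

\section{Continuous Test Functions and Cases of Equality}\label{s_ref}
\subsection{Continuous Test Functions}
Theorem~\ref{t_main} tests \eqref{e_fun} on more functions than Theorem~\ref{t_old} does. The smaller class suffices under a closedness condition.

\begin{thm}\label{t_cont}
In addition to the standing assumptions, let $\Z_i,\Y_j$ be Polish, $\nu_i,\mu_j$ finite and $d$ bounded. Suppose that the map
\[
\Theta\colon x\mapsto\big((S_i(x,\cdot))_i,\ (T_j(x,\cdot))_j,\ d(x)\big)
\]
has closed image in $\prod_i\PP(\Z_i)\times\prod_j\PP(\Y_j)\times\RR$, with the weak topologies. If \eqref{e_con} implies \eqref{e_fun} for continuous functions bounded away from $0$ and $\infty$, then both statements of Theorem~\ref{t_main} hold.
\end{thm}
\begin{proof}
Shifting $d$ by a constant, we may take the $\mu_j$ to be probability measures. Fix $(P_i)$ with $a:=\sum_ib_iD(P_i\|\nu_i)$ finite. Embed each output space as a $G_\delta$ subset of a compact metric space, and let $K$ be the closure of $\Theta(\X)$ in the enlarged product. It is compact, and its coordinates define weakly continuous channels and a continuous cost on $K$.

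Take $\rho_i=P_i$, and let continuous $u_i\ge0$, $f_j>0$ satisfy \eqref{e_cov} on $K$. Restricting them to the original spaces, the hypothesis gives
\[
R+\sum_ib_i\log\nu_i(e^{-u_i/b_i})\le\sum_jc_j\log\mu_j(f_j).
\]
By Jensen's inequality, $b_i\log\nu_i(e^{-u_i/b_i})\ge-P_i(u_i)-b_iD(P_i\|\nu_i)$. So $V(u,f)\ge R+C-a$, and Lemma~\ref{l_mm} gives measures $\sigma_R$ on $K$, of mass $\alpha_R$, with
\[
S_i^*\sigma_R\le P_i,\qquad\alpha_RJ(\sigma_R/\alpha_R)+R(1-\alpha_R)\le a.
\]
On $\PP(K)$ the function $J$ is bounded below and weakly lower semicontinuous. Hence $\alpha_R\to1$ as $R\to\infty$, and a weak limit point $\pi$ satisfies $S_i^*\pi=P_i$ and $J(\pi)\le a$.

In particular $T_j^*\pi\ll\mu_j$, so all outputs of $\pi$ are carried by the original spaces. The same is then true of the coordinates of $\pi$-almost every point of $K$. For such measures the original and enlarged weak topologies agree, so closedness gives $\pi(\Theta(\X))=1$. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, $\Theta$ has a universally measurable right inverse on its image. It maps $\pi$ to a coupling $P$ on $\X$ with $J(P)\le a$.
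\end{proof}

\begin{rem}
For weakly continuous channels and bounded continuous $d$, the image of $\Theta$ is closed if $\X$ is compact. It is also closed if $\X=\prod_i\Z_i$ and the $S_i$ are the projections, since weak convergence of Dirac masses forces convergence of the points. So Theorems~\ref{t_main} and~\ref{t_cont} contain Theorem~\ref{t_old}, without its feasibility and local compactness assumptions.
\end{rem}

\subsection{Equality for Deterministic Channels}
For the forward inequality, the extremizers of the two formulations are related by explicit formulas \cite[Remark 1]{LCCV}. In general an optimal coupling need not exist, but for deterministic channels extremal functions can still be found.

\begin{thm}\label{t_eq}
Suppose that the statements of Theorem~\ref{t_main} hold, and that the channels are given by measurable maps $z_i\colon\X\to\Z_i$ and $y_j\colon\X\to\Y_j$. Laws $P_i=p_i\nu_i$ of finite relative entropy give equality in \eqref{e_ent} if and only if there are probability densities $f_j$ with respect to $\mu_j$, $\nu_i$-null sets $M_i$ and $\mu_j$-null sets $N_j$ such that
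\begin{equation}\label{e_eq}
e^{d(x)}\prod_ip_i(z_i(x))^{b_i}\le\prod_jf_j(y_j(x))^{c_j}
\end{equation}
whenever $z_i(x)\notin M_i$ and $y_j(x)\notin N_j$ for all $i,j$.
\end{thm}
For such a tuple $(p,f)$, both sides of \eqref{e_fun} equal $1$.
\begin{proof}
Assume \eqref{e_eq}, and let $P$ be a coupling with $J(P)<\infty$. Then \eqref{e_eq} holds $P$-a.e., and so does
\[
\varphi_P\ge\sum_ib_i\log p_i\circ z_i-\sum_jc_j(f_j/q_j-1)\circ y_j.
\]
Integration gives $J(P)\ge\sum_ib_iD(P_i\|\nu_i)$, so equality holds in \eqref{e_ent}.

Conversely, assume equality and pass to the normalized setting, where $\inf J=0$. By \eqref{e_key} with $R=n$, there are covers $(u^n,f^n)$ of $\X$ with price at most $n+C+o(1)$. Put
\[
a_i^n:=\nu_i(e^{-u_i^n/b_i}),\quad g_i^n:=e^{-u_i^n/b_i}/a_i^n,\quad
\kappa_n:=n+\sum_ib_i\log a_i^n,\quad t_j^n:=\mu_j(f_j^n).
\]
Then
\[
V(u^n,f^n)-n-C=\sum_ib_iD(\nu_i\|g_i^n\nu_i)+\sum_jc_j(t_j^n-1-\log t_j^n)+\Big(\sum_jc_j\log t_j^n-\kappa_n\Big).
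\]
Each term is nonnegative, the last by \eqref{e_low}, so each tends to zero. Thus $t_j^n\to1$ and $\kappa_n\to0$. By Pinsker's inequality we may pass to a subsequence along which $g_i^n\to1$ a.e.

For deterministic channels, the Borel--Cantelli lemma places any negligible set inside $\bigcup_iz_i^{-1}(M_i)$ with $\nu_i(M_i)=0$. Outside one set of this form, \eqref{e_cov} reads, for all $n$,
\[
d+\kappa_n+\sum_ib_i\log g_i^n\circ z_i\le\sum_jc_j\log f_j^n\circ y_j,
\]
and the left side tends to $d$. Take convex combinations of tails of $(f_j^n)_n$, with weights independent of $j$, that converge a.e.\ to functions $f_j$. Fatou's lemma gives $\mu_j(f_j)\le1$. Concavity of the logarithm gives $e^d\le\prod_j(f_j\circ y_j)^{c_j}$ outside the preimages of null sets. Add constants so that $\mu_j(f_j)=1$.

To undo the normalization, pull $f_j$ back to the original space and multiply it by $\bar k_j$. This gives \eqref{e_eq} on $\bar\X$. Off $\bar\X$ the left side of \eqref{e_eq} vanishes. The $P_i$-null sets $M_i$ may therefore be intersected with $\{p_i>0\}$, which makes them $\nu_i$-null.
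\end{proof}

\section{Some Special Cases}\label{s_sp}
\subsection{Existence of Couplings}
Even with a trivial forward channel, Theorem~\ref{t_main} gives an exact existence criterion.

\begin{cor}\label{c_feas}
For $\X,\Z_i,S_i,\nu_i$ as in the standing assumptions, (a) and (b) are equivalent.
\begin{itemize}
\item[(a)] For all sets $A_i$ with $\nu_i(A_i)>0$, some $x$ has $S_i(x,A_i)=1$ for every $i$.
\item[(b)] $\Pi(P_1,\dots,P_l)\ne\emptyset$ for all probability measures $P_i\ll\nu_i$.
\end{itemize}
\end{cor}
\begin{proof}
For (b)$\Rightarrow$(a), take $P_i$ carried by $A_i$. Almost every $x$ under a coupling will do.

For the converse, apply Theorem~\ref{t_main} with reference measures $P_i$, unit weights, $d=0$, and a single forward space consisting of one point of mass $1$. Let $(g,f)$ be admissible, so that $f$ is a number. The sets $A_i=\{g_i\ge P_i(g_i)\}$ have positive measure. Evaluating \eqref{e_con} at the point supplied by (a) gives $\prod_iP_i(g_i)\le f$. So 1) holds, and \eqref{e_ent} shows that a coupling exists.
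\end{proof}
For instance, if every subset of $[0,1]$ of positive measure carries a member of a given Borel family of probability measures, then Lebesgue measure is exactly a mixture of that family.

\subsection{The Euclidean Inequality without Second Moments}
Let $\X=\prod_i\RR^{n_i}$, let the $S_i$ be the projections and the $T_j$ linear maps $\mathbf B_j$, and use Lebesgue measures. Let $d$ be the least constant for which \eqref{e_con} implies \eqref{e_fun} for centered Gaussian functions, and assume it is finite. By \cite[Theorem 1.3]{CL}, the implication then holds for all finite-valued nonnegative measurable functions.

It extends to all admissible tuples. To see this, replace $g_i$ by $g_i1\{|z_i|\le n\}$ and $f_j$ by $\min\{f_j+e^{-|y|^2}/n,M\}$. This preserves \eqref{e_con} for large $M=M(n)$, and we let $n\to\infty$. Theorem~\ref{t_main} now shows that any random vectors $Z_i$ with finite differential entropies satisfy
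\[
\sum_ib_ih(Z_i)\le d+\sup\EE\Big[-\sum_jc_j\log q_j(\mathbf B_jZ)\Big].
\]
The supremum runs over couplings $Z$ for which each $\mathbf B_jZ$ has a density $q_j$ and the expectation is defined.

The expectation equals $\sum_jc_jh(\mathbf B_jZ)$ if $m=1$. It also does so if all $\EE\log(1+|Z_i|)$ are finite, because comparison with a density of polynomial decay gives $\EE\log^-q_j(\mathbf B_jZ)<\infty$. For finite second moments this inequality is \cite[Theorem 7]{AC}.

\subsection{Pr\'ekopa-Leindler Inequalities on Metric Spaces}
Let $(M,r)$ be a complete separable metric space with a nonzero $\sigma$-finite Borel measure $\mu$. Fix $t\in(0,1)$ and $\kappa\in\RR$. The natural input alphabet is
\[
\X=\{(z_0,z_1,y)\colon r(z_0,y)=t\,r(z_0,z_1),\ r(y,z_1)=(1-t)\,r(z_0,z_1)\},
\]
which in general is neither compact nor a product. Take the coordinate maps as channels, weights $1-t$, $t$ and $1$, and $d=-\frac\kappa2t(1-t)r(z_0,z_1)^2$.

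After truncating the $g_i$ and adding a small multiple of $k_1$ to $f$, statement 1) is seen to be the Pr\'ekopa-Leindler inequality: for integrable $g_0,g_1\ge0$ and Borel $f\colon M\to[0,\infty]$,
\[
f(y)\ge e^{d}g_0(z_0)^{1-t}g_1(z_1)^t\ \text{ on }\X\quad\Longrightarrow\quad\mu(f)\ge\mu(g_0)^{1-t}\mu(g_1)^t.
\]
By Theorem~\ref{t_main}, it holds if and only if for all $P_0,P_1$ of finite relative entropy and all $\epsilon>0$ there is a random triple $(Z_0,Z_1,Y)\in\X$, with $Z_i\sim P_i$ and $Y\sim q\mu$ for some $q$, such that
\[
\EE\Big[\log q(Y)+\frac\kappa2t(1-t)r(Z_0,Z_1)^2\Big]\le(1-t)D(P_0\|\mu)+tD(P_1\|\mu)+\epsilon.
\]
Up to $\epsilon$, this is the displacement convexity inequality of \cite{Sturm,LV} without the requirement that $(Z_0,Z_1)$ be an optimal coupling.

\subsection{Transportation-Cost Inequalities for Borel Costs}
Let $\nu$ be a probability measure on a Polish space $\Z$, and let $c\colon\Z^2\to[0,\infty]$ be Borel and not identically infinite. Take $\X=\{c<\infty\}$, $d=-c$, the two projections, unit weights, and a one-point forward space of mass $1$. Theorem~\ref{t_main} shows that
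\[
\inf_{P\in\Pi(P_1,P_2)}P(c)\le D(P_1\|\nu)+D(P_2\|\nu)\quad\text{for all }P_1,P_2
\]
if and only if $g_1(z_1)g_2(z_2)\le e^{c(z_1,z_2)}$ implies $\nu(g_1)\nu(g_2)\le1$ for bounded Borel $g_1,g_2\ge0$. The latter is Maurey's property $(\tau)$ \cite{Mau}. For lower semicontinuous $c$ the equivalence is a known consequence of Kantorovich duality (see \cite{GL}), a duality that can fail for the present costs \cite{BLS}.

\section{Counterexamples}\label{s_ex}
Here $l=m=1$, $b_1=c_1=1$ and $d=0$. Unless stated otherwise, $\Z$ is one point of mass $1$. The two statements then read
\[
\inf_xT\log f(x)\le\log\mu(f)\ \text{ for all }f,\qquad\text{and}\qquad\inf_PD(T^*P\|\mu)\le0.
\]
\begin{enumerate}
\item \emph{Continuous test functions do not suffice.} Let $\Y=[0,1]\cup\{2\}$, and let $\mu$ be Lebesgue measure plus $\frac12\delta_2$. Let $\X=\Y\cap\mathbb Q$ with the discrete topology, and let $T$ be the inclusion. The first statement holds for continuous $f$. The only absolutely continuous output is $\delta_2$, with relative entropy $\log2>0$. So compactness in Theorem~\ref{t_old} cannot be replaced by local compactness alone.

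\item \emph{The values $\infty$ and $0$ are needed.} Let $\X=\{2,3,\dots\}$, $\Y=\{0,1\}$, $\mu=\delta_0$ and $T(n,\{1\})=1/n$. The first statement holds for finite $f$, but no output is absolutely continuous. Now use the same channel and measure on the reverse side, with $\Y$ one point of mass $1$. Then \eqref{e_con} implies \eqref{e_fun} for strictly positive $g$, but $\Pi(\delta_0)=\emptyset$.

\item \emph{Countable generation cannot be omitted.} Let $\X=\Y=[0,1]$ and let $T$ be the identity. Give $\Y$ the $\sigma$-algebra of Borel sets that are meager or comeager, with $\mu=0$ on the former and $\mu=1$ on the latter. The first statement is trivial. Every Borel probability measure is carried by a meager Borel set, so $D(T^*P\|\mu)=\infty$ for all $P$.

\item \emph{A separable metric input alphabet does not suffice.} Grzegorek \cite{Grz} showed that there are sets $A,B\subset\RR$ of equal cardinality such that $A$ carries no Borel probability measure vanishing on points, while $B$ has positive outer Lebesgue measure. Let $\X\subset\RR^2$ be the graph of a bijection from $A$ to $B$, and let $T$ be the second projection to $\Y=\RR$. Let $\mu$ be the multiple of a Gaussian measure that gives $B$ outer measure $1$. The first statement holds. Every $P\in\PP(\X)$ is carried by a countable set, so again $D(T^*P\|\mu)=\infty$.
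\end{enumerate}

\section{Discussion}
Under the standing assumptions, topology matters only for the choice of test functions and for attainment. The infimum in \eqref{e_ent} need not be attained: take one-point outputs of mass $1$, $\X=\{1,2,\dots\}$ and $d(n)=-1/n$.

The proof uses two features of the logarithm. Setting $g_i=0$ on a small set barely changes $\nu_i(g_i)$, yet it removes the constraint at every input that can reach that set. Also, the cost $\log(1/s)$ of conditioning on mass $s$ is integrable at $0$. We have not determined which of the general convex functionals in \cite[Section III-C]{LCCV} admit a similar theorem, nor treated equality for random channels.

\appendices
\section{A Min-Max Lemma on Compact Sets}
This is a variant, for partial couplings, of the compact duality in \cite{LCCV}. We use Sion's theorem \cite{Sion} in the following form. If a real function $L$ is concave and continuous in a variable ranging over a compact convex set, and convex and continuous in a variable ranging over a convex set, then $\max\inf L=\inf\max L$.

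\begin{lem}\label{l_mm}
Let $K\ne\emptyset$, $\Z_i$ and $\Y_j$ be compact metric spaces, with weakly continuous channels and a continuous cost $d$ on $K$. Let $\rho_i,\mu_j$ be probability measures and $R,\gamma\in\RR$. Suppose that $V(u,f)\ge\gamma$ for all continuous real $u_i\ge0$, $f_j>0$ satisfying \eqref{e_cov} at every point of $K$. Then some measure $\sigma$ on $K$ of mass $\alpha\le1$ satisfies \eqref{e_part}.
\end{lem}
\begin{proof}
For continuous $u_i\ge0$ and $v_j$, and for $\sigma$ in the weakly compact set of measures on $K$ of mass at most $1$, put
\[
\Delta:=d+R-\sum_iS_iu_i-\sum_jc_jT_jv_j,\qquad L(\sigma;u,v):=V(u,e^v)+\sigma(\Delta).
\]
Then $\max_\sigma L=V(u,e^v)+\max_K\Delta^+$. This is the price of the tuple obtained by adding $\max_K\Delta^+$ to $u_1$, which satisfies \eqref{e_cov} on $K$. So it is at least $\gamma$, and Sion's theorem gives one $\sigma$ with $L(\sigma;u,v)\ge\gamma$ for all $u,v$.

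Scaling $u_i$ to infinity shows that $S_i^*\sigma\le\rho_i$. Taking $u=0$ gives
\[
\sum_jc_j\sup_v\big[(T_j^*\sigma)(v)-\mu_j(e^v)\big]-\sigma(d)\le R\alpha-\gamma.
\]
If $\alpha=0$, each supremum is $0$ and \eqref{e_part} follows. If $\alpha>0$, optimize over constants added to $v$ and use the Donsker--Varadhan formula $D(Q\|\mu)=\sup_v[Q(v)-\log\mu(e^v)]$, with $v$ continuous \cite[Lemma 6.2.13]{DZ}. The $j$th supremum equals
\[
\alpha D(T_j^*\sigma/\alpha\,\|\,\mu_j)+\alpha\log\alpha-\alpha.
\]
Since $\alpha\log\alpha-\alpha\ge-1$, we get $\alpha J(\sigma/\alpha)\le R\alpha+C-\gamma$, which is \eqref{e_part}.
\end{proof}

\end{document}
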